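# ON INFINITE SYSTEMS OF SPLIT GENERALIZED MIXED EQUILIBRIUM AND FIXED POINT PROBLEMS WITH ERGODIC SAMPLING

Claude

*Autonomous unpublished manuscript*

**Abstract.** We extend the strong convergence theorem of Alakoya, Taiwo and Mewomo from finite systems of split generalized mixed equilibrium and multivalued demicontractive fixed point problems to consistent measurable systems of any cardinality. The underlying Hilbert space is assumed separable if the system is uncountable. Each iteration uses a fixed number of constraints, possibly one, supplied by a stationary ergodic process. We keep the usual endpoint and demiclosedness hypotheses, but need no error bound, no compactness, and no bound or moment condition on the operator norms. For a convergent sequence of contractions, the iterates converge in mean square whenever the viscosity weights satisfy $\alpha_n\to0$ and $\sum\alpha_n=\infty$. Among such weights that are nonincreasing, we determine exactly those that guarantee almost sure strong convergence. The condition is $\alpha_n\log n\to0$ for the class of independent samplings, $\sum\alpha_n^{1+\chi}<\infty$ for the class with strong mixing rate $O(L^{-\chi})$, and $\sup_n n\alpha_n<\infty$ for the class of all stationary ergodic samplings. The contractions may also be sampled, under a boundedness condition in the first two cases and a first moment condition in the third.

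**Key Words and Phrases:** Inertial viscosity algorithm, split equilibrium problem, multivalued demicontractive mapping, ergodic sampling, almost sure strong convergence.

**2020 Mathematics Subject Classification:** 47J25, 65K15, 47H10, 90C34, 62L20.

## 1. Introduction

Let $C$ be a nonempty closed convex subset of a real Hilbert space $H$. Given $f:C\times C\to\mathbb R$, $P:C\to H$ and $\phi:C\to\mathbb R\cup\{+\infty\}$, put
$$F(x,y)=f(x,y)+\langle Px,y-x\rangle+\phi(y)-\phi(x).\tag{1.1}$$
The *generalized mixed equilibrium problem* asks for $x\in\operatorname{dom}\phi$ with $F(x,y)\ge0$ for all $y\in C$. We write $GMEP(F)$ for its solution set. Convex minimization, variational inequalities and the equilibrium problem of Blum and Oettli [4] are special cases.

In the *split* problem, the image of $x$ under a bounded linear operator must solve a second problem of this kind. One may also require $x$ to lie in the fixed point set $\operatorname{Fix}S=\{x:x\in Sx\}$ of a multivalued mapping. A system of such problems is a family of constraints
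$$x\in\Gamma_j:=\{x\in GMEP(F_j)\cap\operatorname{Fix}S_j:\ A_jx\in GMEP(G_j)\}.\tag{1.2}$$

For $m$ constraints, Alakoya, Taiwo and Mewomo [1] studied the following method. It combines inertia, Moudafi's viscosity step [14], and a step size $\lambda_{n,i}$ of the type introduced in [12], which does not involve $\|A_i\|$. The letter $T$ denotes a resolvent.

**Algorithm 1.1.**
$$\begin{cases}
w_n=x_n+\theta_n(x_n-x_{n-1}),\\
z_{n,i}=w_n-\lambda_{n,i}A_i^*(I-T^{G_i}_{s_{n,i}})A_iw_n,\\
u_n=\beta_{n,0}w_n+\sum_{i=1}^m\beta_{n,i}T^{F_i}_{r_{n,i}}z_{n,i},\\
y_n=\delta_{n,0}u_n+\sum_{i=1}^m\delta_{n,i}v_{n,i},\qquad v_{n,i}\in S_iu_n,\\
x_{n+1}=\alpha_nh_n(x_n)+\xi_nx_n+\gamma_ny_n.
\end{cases}$$

Their strong convergence result [1, Theorem 3.4] has three restrictions that concern us. The system is finite, every constraint is processed at every step, and the contractions $h_n$ must converge.

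Godwin, Mewomo and Alakoya [8] later treated multiple output sets and a countable family of demicontractive mappings. Recently, Sulaver [17] found sharp conditions on vanishing resolvent and relaxation parameters in a related scheme, allowing exceptional iterations of finite total $\alpha_n$-weight. These methods are deterministic. When constraints are sampled, the iterations that miss a violated constraint typically have infinite total weight. In a continuum of constraints, any given one may never be seen.

Feasibility problems indexed by a probability space were studied by Butnariu and Flåm [5]. The random projection methods of Nedić [15] and of Wang and Bertsekas [18] work in finite dimension under an error bound for the constraints. Iiduka [10] analysed stochastic Halpern-type methods for finitely many firmly nonexpansive mappings in Euclidean space. Hermer, Luke and Sturm [9] and Combettes and Madariaga [7] allow general families under independent sampling. In infinite dimension, their norm convergence statements require additional hypotheses, and the limit is not prescribed.

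We consider the following problem.

**Definition 1.2.** Let $(J,\mathcal J,\nu)$ be a probability space indexing the constraints (1.2). Given a contraction $h$, find the point $\hat x$ with
$$\hat x=\Pi_\Gamma h(\hat x),\qquad \Gamma=\{x:\ x\in\Gamma_j\text{ for }\nu\text{-almost every }j\},$$
where $\Pi_\Gamma$ is the metric projection onto $\Gamma$.

We show that Algorithm 1.1 solves this problem when its constraints are supplied by a stationary ergodic process (Theorem 3.3). For three classes of processes, our conditions on nonincreasing weights $\alpha_n$ are also necessary for almost sure convergence throughout the class (Theorem 3.4). The theorem of [1] corresponds to a constant process (Corollary 3.9 and Remark 3.10).

Similar conditions on weights are familiar elsewhere. Logarithmic and power summability conditions occur in stochastic approximation [3], and the restriction $\alpha_n=O(1/n)$ is related to the behaviour of moving ergodic averages [2]. To our knowledge, neither the convergence theorem without regularity or mixing nor the exact conditions have been obtained for problem (1.2). The main step is Lemma 3.8, which bounds $\|x_n-\hat x\|^2$ asymptotically by a weighted mean of a stationary sequence with arbitrarily small expectation.

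## 2. Preliminaries

We write $\rightharpoonup$ for weak convergence, $CB(C)$ for the family of nonempty closed bounded subsets of $C$, and $d_H$ for the Pompeiu–Hausdorff metric.

**Definition 2.1.** A mapping $S:C\to CB(C)$ with $\operatorname{Fix}S\neq\emptyset$ is *$\kappa$-demicontractive*, where $0\le\kappa<1$, if
$$d_H(Sx,Sp)^2\le\|x-p\|^2+\kappa\, d(x,Sx)^2\qquad(x\in C,\ p\in\operatorname{Fix}S).$$
It satisfies the *endpoint condition* if $Sp=\{p\}$ for all $p\in\operatorname{Fix}S$. We call $I-S$ *demiclosed at zero* if $c_n\rightharpoonup x$, $v_n\in Sc_n$ and $c_n-v_n\to0$ imply $x\in\operatorname{Fix}S$.

The first two properties give
$$\|v-p\|^2\le\|c-p\|^2+\kappa\|c-v\|^2\qquad(c\in C,\ v\in Sc,\ p\in\operatorname{Fix}S).\tag{2.1}$$
These inequalities are affine in $p$. A point $p\in C$ satisfying all of them is fixed, as one sees by taking $c=p$. Hence $\operatorname{Fix}S$ is closed and convex.

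**Assumption 2.2.** In (1.1), $P$ is continuous and monotone, $\phi$ is proper, convex and lower semicontinuous, and for all $x,y,z\in C$:

- (A1) $f(x,x)=0$;
- (A2) $f(x,y)+f(y,x)\le0$;
- (A3) $\limsup_{t\downarrow0}f(x+t(z-x),y)\le f(x,y)$;
- (A4) $f(x,\cdot)$ is convex and lower semicontinuous.

**Lemma 2.3** ([19]; see also [1, 6]). *Under Assumption 2.2, for each $r>0$ and $x\in H$ there is a unique $u=T_r^Fx\in\operatorname{dom}\phi$ such that $F(u,y)+r^{-1}\langle y-u,u-x\rangle\ge0$ for all $y\in C$. The mapping $T_r^F$ is firmly nonexpansive, and its fixed point set is the closed convex set $GMEP(F)$.*

Put $d=x-T_1^Fx$ and $d'=x-T_r^Fx$. Adding the two defining inequalities gives $\langle d-d'/r,d'-d\rangle\ge0$. Hence $(\|d\|-\|d'\|)(\|d\|-\|d'\|/r)\le0$, and so
$$\|x-T_1^Fx\|\le\max\{1,1/r\}\,\|x-T_r^Fx\|.\tag{2.2}$$

**Definition 2.4.** Let $\{\omega_n\}$ be a stationary process. Its *strong mixing coefficient* $\operatorname{mix}(L)$ is the supremum of $|\mathbb P(E\cap E')-\mathbb P(E)\mathbb P(E')|$ over all $n$, all $E\in\sigma(\omega_k:k\le n)$ and all $E'\in\sigma(\omega_k:k\ge n+L)$. A *window sequence* is a sequence $b_n=\Psi(\omega_n,\dots,\omega_{n+\ell-1})$, where $\ell$ is fixed and $\Psi\ge0$ is measurable.

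Next, let $\sigma_n\in(0,1)$ satisfy $\sigma_n\to0$ and $\sum\sigma_n=\infty$. For a real sequence $\{b_k\}$, define the weighted means
$$\mathcal M_n(b_k)=\sum_{k=1}^{n-1}\sigma_k\pi_{k,n}b_k,\qquad \pi_{k,n}=\prod_{i=k+1}^{n-1}(1-\sigma_i).$$
Inside $\mathcal M_n$, the letter $k$ is always the summation index. The weights have sum at most one, and each tends to zero as $n\to\infty$. Thus $b_k\to0$ implies $\mathcal M_n(b_k)\to0$.

**Lemma 2.5.**

1. *If $V_{n+1}\le(1-\sigma_n)V_n+\sigma_nb_n$ for large $n$, then $V_n\le\mathcal M_n(b_k)+o(1)$.*
2. *If $b_k\ge0$ and $\mathcal M_n(b_k/\sigma_k)$ is bounded, then $\mathcal M_n(b_{k+l})\to0$ for each $l\ge0$.*
3. *Let $\{\sigma_n\}$ be nonincreasing. If $W_n\ge0$ and $\sigma_nW_n\to0$, then $\limsup_n\mathcal M_n(W_k-W_{k+1})\le0$. In particular, $\mathcal M_n(b_k-b_{k+l})\to0$ for every bounded $\{b_k\}$ and every $l\geq 0$.*

*Proof.* (1) The means satisfy the same recursion with equality, and $\prod(1-\sigma_n)=0$.

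(2) For large $n$ and all $k<n$ we have $\pi_{k,n}\le2^l\pi_{k+l,n+l}$. So, for each fixed $k_0$,
$$\mathcal M_n(b_{k+l})\le o(1)+2^l\Big(\sup_{i\ge k_0}\sigma_i\Big)\mathcal M_{n+l}(b_k/\sigma_k).$$
Let $n\to\infty$ and then $k_0\to\infty$.

(3) Since $\sigma_{n+1}\le\sigma_n$, the numbers $V_n=\mathcal M_n(W_k-W_{k+1})+\sigma_nW_n$ satisfy
$$V_{n+1}\le(1-\sigma_n)V_n+\sigma_n(\sigma_nW_n).$$
Now apply (1). For the last assertion with $l=1$, take $W_k=\sup_i|b_i|\pm b_k$. The general case follows by telescoping. ∎

## 3. Main results

Let $H_1,H_2$ be real Hilbert spaces. For each $j\in J$, let $C_j\subset H_1$ and $D_j\subset H_2$ be nonempty, closed and convex, and let $A_j:H_1\to H_2$ be bounded and linear. Let $F_j$ on $C_j$ and $G_j$ on $D_j$ have the form (1.1) and satisfy Assumption 2.2. Let $S_j:C_j\to CB(C_j)$ be $\kappa$-demicontractive, with $\kappa$ independent of $j$. Assume that $S_j$ satisfies the endpoint condition and that $I-S_j$ is demiclosed at zero.

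For use in the analysis only, define the residual
$$\rho_j(x)=\|x-T_1^{F_j}x\|+\frac{\|(I-T_1^{G_j})A_jx\|}{1+\|A_j\|}+\inf_{c\in C_j,\ v\in S_jc}\big(\|x-c\|+\|x-v\|\big).$$
It is $4$-Lipschitz and vanishes on $\Gamma_j$. The demiclosedness principle for nonexpansive mappings and the demiclosedness of $I-S_j$ give
$$x^n\rightharpoonup x,\quad\rho_j(x^n)\to0\quad\Longrightarrow\quad x\in\Gamma_j.\tag{3.1}$$
In particular, $\Gamma_j=\{\rho_j=0\}$.

We assume one of the following:

- $H_1$ is separable and $j\mapsto\rho_j(x)$ is measurable for each $x$;
- $J$ is countable and all its subsets are measurable.

We also assume $\Gamma\ne\emptyset$. This set is closed and convex, because each $\Gamma_j$ is and countable unions of null sets are null.

Fix $m\ge1$. The *sampling* is a stationary ergodic process $\omega_n=(j_{n,1},\dots,j_{n,m})\in J^m$ such that $\nu$ is the average of the laws of $j_{1,1},\dots,j_{1,m}$. Put $\rho_{\omega_n}=\max_i\rho_{j_{n,i}}$. Then $x\in\Gamma$ if and only if $\rho_{\omega_1}(x)=0$ almost surely.

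The numerical control sequences below are deterministic. We impose the following conditions.

- (B1) $\beta_{n,i},\delta_{n,i},\xi_n\ge0$, and $\sum_{i=0}^m\beta_{n,i}=\sum_{i=0}^m\delta_{n,i}=\alpha_n+\xi_n+\gamma_n=1$.
- (B2) For some $a\in(0,1)$, all $n$ and $1\le i\le m$, each of $\beta_{n,i}$, $(\delta_{n,0}-\kappa)\delta_{n,i}$, $r_{n,i}$, $s_{n,i}$, $\gamma_n$, $\tau_n$ and $2-\tau_n$ is at least $a$.
- (B3) $\alpha_n\in(0,1)$, $\alpha_n\to0$, $\sum\alpha_n=\infty$ and $0\le\epsilon_n=o(\alpha_n)$.
- (B4) The mappings $h_n:H_1\to H_1$ are contractions with a common constant $\mu<1$, and one of the following holds:
  - (H1) the $h_n$ are deterministic and converge pointwise to $h$;
  - (H2) $h_n=h_{\omega_n}$ for a family $\{h_\omega\}$ of $\mu$-contractions, where $\omega\mapsto h_\omega(x)$ is measurable for each $x$ and $\mathbb E\|h_{\omega_1}(0)\|<\infty$; moreover, $\{\alpha_n\}$ is nonincreasing. We then put $h(x)=\mathbb Eh_{\omega_1}(x)$.

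In both cases $h$ is a $\mu$-contraction, so $\Pi_\Gamma h$ has a unique fixed point $\hat x$. By the *bounded case* we mean either (H1), or (H2) with $\sup_\omega\|h_\omega(0)\|<\infty$.

**Algorithm 3.1.**

**Step 0.** Fix $x_0,x_1\in H_1$ and put $n=1$.

**Step 1.** Choose $\theta_n\ge0$ with $\theta_n\|x_n-x_{n-1}\|\le\epsilon_n$, and put $w_n=x_n+\theta_n(x_n-x_{n-1})$.

**Step 2.** For $1\le i\le m$, with $j=j_{n,i}$, compute
$$d_{n,i}=(I-T^{G_j}_{s_{n,i}})A_jw_n,\qquad z_{n,i}=w_n-\lambda_{n,i}A_j^*d_{n,i},\qquad t_{n,i}=T^{F_j}_{r_{n,i}}z_{n,i}.$$
Here $\lambda_{n,i}=\tau_n\|d_{n,i}\|^2/\|A_j^*d_{n,i}\|^2$, with $\lambda_{n,i}=0$ if the denominator vanishes.

**Step 3.** Put $u_n=\beta_{n,0}w_n+\sum_{i=1}^m\beta_{n,i}t_{n,i}$. For each $i$, with $j=j_{n,i}$, choose $v_{n,i}\in S_j(\Pi_{C_j}u_n)$.

**Step 4.** Compute
$$y_n=\delta_{n,0}u_n+\sum_{i=1}^m\delta_{n,i}v_{n,i},\qquad x_{n+1}=\alpha_nh_n(x_n)+\xi_nx_n+\gamma_ny_n.$$
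Increase $n$ by one and go to Step 1.

**Remark 3.2.** The projection in Step 3 ensures that $S_j$ is evaluated in its domain. It has no effect when the corresponding step of Algorithm 1.1 is defined. We assume that the choices of $\theta_n$ and $v_{n,i}$ make the iterates measurable. These choices are otherwise unrestricted and may even depend on future samples.

We now state the two main theorems.

**Theorem 3.3.** *Under the standing assumptions of this section and (B1)–(B4), the sequence generated by Algorithm 3.1 has the following properties.*

*(a) In the bounded case, $\mathbb E\|x_n-\hat x\|^2\to0$.*

*(b) Let $\{\alpha_n\}$ be nonincreasing, and consider the conditions*

- *(C1) the $\omega_n$ are independent, and $\alpha_n\log n\to0$;*
- *(C2) $\operatorname{mix}(L)=O(L^{-\chi})$ for some $\chi>0$, and $\sum\alpha_n^{1+\chi}<\infty$;*
- *(C3) $\sup_n n\alpha_n<\infty$.*

*Then $\|x_n-\hat x\|\to0$ almost surely under (C3). In the bounded case, the same holds under (C1) or (C2).*

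**Theorem 3.4.** *Let $m=1$, let (B1)–(B3) hold, and let $\{\alpha_n\}$ be nonincreasing. There is a system of two constraints on $\mathbb R$, satisfying the standing assumptions with $h_n\equiv1$, for which the following hold.*

1. *If $\alpha_n\log n\not\to0$, then $\{x_n\}$ diverges almost surely for some independent sampling.*
2. *If $\chi>0$ and $\sum\alpha_n^{1+\chi}=\infty$, it diverges almost surely for some sampling with $\operatorname{mix}(L)=O(L^{-\chi})$.*
3. *If $\sup_n n\alpha_n=\infty$, it diverges almost surely for some sampling with $\operatorname{mix}(L)\to0$.*

For $\alpha_n=(n+1)^{-s}$ with $0<s\le1$, the three classes therefore admit exactly all $s$, all $s>1/(1+\chi)$, and $s=1$, respectively. The customary condition $\sum\alpha_n^2<\infty$ is unnecessary for independent sampling and insufficient for ergodic sampling.

The proof of Theorem 3.3 rests on four lemmas. From now on $p=\hat x$, and the means $\mathcal M_n$ are formed with $\sigma_n=(1-\mu)\alpha_n$. After discarding a null set, we have $p\in\Gamma_{j_{n,i}}$ for all $n$ and $i$. Define $R_n\ge0$ by
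$$R_n^2=\sum_{i=1}^m\big(\|z_{n,i}-w_n\|^2+\|t_{n,i}-z_{n,i}\|^2+\|v_{n,i}-u_n\|^2\big).$$

**Lemma 3.5.** *For every $n$,*
$$\|y_n-p\|^2\le\|w_n-p\|^2-\tfrac{a^2}{2}R_n^2,\qquad\|y_n-w_n\|\le3R_n,\qquad\rho_{\omega_n}(w_n)\le9a^{-2}R_n.$$

*Proof.* Fix $n$ and $i$, and omit the indices $n$, $i$ and $j=j_{n,i}$. Firm nonexpansiveness gives $\langle A^*d,w-p\rangle\ge\|d\|^2$. In particular, $A^*d=0$ only if $d=0$. Expanding $\|z-p\|^2$ and using the definition of $\lambda$, we obtain
$$\|z-p\|^2\le\|w-p\|^2-\frac{2-\tau}{\tau}\|z-w\|^2,\qquad\frac{\|d\|}{1+\|A\|}\le\frac{\|z-w\|}{\tau}.\tag{3.2}$$
Also $\|t-p\|^2\le\|z-p\|^2-\|t-z\|^2$.

Let $c=\Pi_Cu$. Since $p,v\in C$, we have $\|c-p\|\le\|u-p\|$ and $\|c-v\|\le\|u-v\|$. Thus (2.1) gives $\|v-p\|^2\le\|u-p\|^2+\kappa\|u-v\|^2$. The identity for the squared norm of a convex combination now yields
$$\|y_n-p\|^2\le\|u_n-p\|^2-\sum_{i=1}^m(\delta_{n,0}-\kappa)\delta_{n,i}\|v_{n,i}-u_n\|^2.$$
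Bounding $\|u_n-p\|^2$ by convexity and using (B2) proves the first assertion. The second follows from $\|u_n-w_n\|\le2R_n$ and $\|y_n-u_n\|\le R_n$.

Finally, we bound the three terms of $\rho_j(w_n)$. The first is at most $(1+a^{-1})R_n$, by (2.2) at $z$ and the nonexpansiveness of $I-T_1^F$. The second is at most $a^{-2}R_n$, by (2.2) and (3.2). The third is at most $2\|w-u\|+\|u-c\|+\|u-v\|\le6R_n$. ∎

The next lemma takes the place of an error bound. With high probability, a window of fixed length detects a violation at all points of a given weakly compact convex set disjoint from $\Gamma$.

**Lemma 3.6.** *Let $K\subset H_1$ be bounded, closed, convex and disjoint from $\Gamma$. Put*
$$\Delta_{n,\ell}=\inf_{x\in K}\ \max_{0\le l<\ell}\rho_{\omega_{n+l}}(x).$$
*For each $\eta>0$ there are $\ell\ge1$ and $\zeta>0$ with $\mathbb P(\Delta_{1,\ell}<\zeta)\le\eta$.*

*Proof.* We may assume $K\neq\emptyset$. The infimum is a measurable function of the window. This is clear for countable $J$, and in the separable case the infimum may be taken over a countable dense subset of $K$.

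We first show that, almost surely,
$$\text{for every }x\notin\Gamma\text{ there is }n\text{ with }\rho_{\omega_n}(x)>0.\tag{3.3}$$
If $J$ is countable, this holds because every value of positive probability occurs, by ergodicity.

In the separable case, consider the pairs $(x',s)$, with $x'$ in a fixed countable dense set and $s>0$ rational, for which $\mathbb P(\rho_{\omega_1}(x')>4s)>0$. Almost surely, each such pair has an index $n$ with $\rho_{\omega_n}(x')>4s$. Given $x\notin\Gamma$, choose a rational $s>0$ with $\mathbb P(\rho_{\omega_1}(x)>8s)>0$, and then $x'$ with $\|x'-x\|<s$. By the Lipschitz bound, $(x',s)$ is one of these pairs, and its index satisfies $\rho_{\omega_n}(x)>0$. This proves (3.3).

Suppose that $\Delta_{1,\ell}=0$ for all $\ell$ on some sample path. Choose $x^\ell\in K$ with $\rho_{\omega_n}(x^\ell)\le1/\ell$ for all $n\le\ell$. A subsequence converges weakly to some $x\in K$. By (3.1), $\rho_{\omega_n}(x)=0$ for every $n$, so (3.3) fails on this path. Since $\Delta_{1,\ell}$ is nondecreasing in $\ell$, it follows that $\mathbb P(\Delta_{1,\ell}=0)\to0$. Choose $\ell$ so that this probability is less than $\eta$, and then choose $\zeta$ small. ∎

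**Lemma 3.7.** *Let $\{\alpha_n\}$ be nonincreasing and let $\{b_n\}$ be a window sequence. Suppose either that (C3) holds and $\mathbb Eb_1<\infty$, or that (C1) or (C2) holds and $b_1$ is bounded. Then $\limsup_n\mathcal M_n(b_k)\le\mathbb Eb_1$ almost surely.*

*Proof.* Fix $c>\mathbb Eb_1$. As in Loynes' construction for queues [13], put
$$W_n=\sup_{t\ge0}\sum_{k=n}^{n+t-1}(b_k-c).$$
This sequence is nonnegative and stationary, and it is almost surely finite by Birkhoff's theorem. Moreover, $b_n-c\le W_n-W_{n+1}$. If
$$\alpha_nW_n\to0\quad\text{almost surely},\tag{3.4}$$
then Lemma 2.5(3) gives $\limsup\mathcal M_n(b_k)\le c$. Letting $c$ decrease to $\mathbb Eb_1$ along a sequence then proves the lemma. It remains to establish (3.4).

*Case (C3).* Let $0<\eta<c-\mathbb Eb_1$. By Birkhoff's theorem, $|\sum_{k<n}(b_k-\mathbb Eb_1)|\le\eta n$ for all large $n$. For these $n$,
$$W_n\le\sup_{t\ge0}\big[\eta(2n+t)-(c-\mathbb Eb_1)t\big]=2\eta n.$$
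Thus $W_n=o(n)$, and (3.4) follows.

In the other two cases we scale so that $0\le b_n\le1/2$, and take $c<1$. Put $\mathsf p_c(t)=\mathbb P(b_1+\dots+b_t>ct)$. Observe that
$$W_1>x\quad\Longrightarrow\quad b_1+\dots+b_t>ct\ \text{ for some }t>x.\tag{3.5}$$

*Case (C1).* Let $\ell$ be the window length. Within each residue class modulo $\ell$, the $b_k$ are independent. Hoeffding's inequality [11] therefore shows that $\mathsf p_c(t)$ decays exponentially. By (3.5), so does $\mathbb P(W_1>x)$. The Borel–Cantelli lemma gives $W_n=O(\log n)$ almost surely, and (3.4) follows.

*Case (C2).* We first show that
$$\mathsf p_c(t)=O(t^{-\chi})\quad\text{for every }c>\mathbb Eb_1.\tag{3.6}$$
Estimates of this type are known (see [16]), and we include a short proof. The covariance inequality $|\operatorname{Cov}(b_1,b_{1+L})|\le4\operatorname{mix}(L-\ell)$ for $L>\ell$, together with Chebyshev's inequality, gives (3.6) with exponent $\min\{\chi,1/2\}$ in place of $\chi$.

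Now choose $c'\in(\mathbb Eb_1,c)$ and an integer $N$ with $3/N<c-c'$. For large $t$, divide $\{1,\dots,t\}$ into $N$ blocks of length $L=\lfloor t/N\rfloor$ and a remainder of length at most $L$. If the total sum exceeds $ct$, at least three blocks have sum greater than $c'L$. Two of these are not adjacent, so
$$\mathsf p_c(t)\le N^2\big(\mathsf p_{c'}(L)^2+\operatorname{mix}(L-\ell)\big).$$
Thus an exponent $s$ valid for all $c>\mathbb Eb_1$ improves to $\min\{2s,\chi\}$. Finitely many repetitions prove (3.6).

Choose $\lambda>1$ with $c/\lambda^2>\mathbb Eb_1$. For large $x$, each integer $t>x$ satisfies $t\le\lceil\lambda^ix\rceil\le\lambda^2t$ for some $i\ge1$. Since $b_k\ge0$, (3.5) and (3.6) give
$$\mathbb P(W_1>x)\le\sum_{i\ge1}\mathsf p_{c/\lambda^2}(\lceil\lambda^ix\rceil)=O(x^{-\chi}).$$
Consequently, for each $\eta>0$, the series $\sum_n\alpha_n\mathbf 1\{\alpha_nW_n>\eta\}$ has finite expectation, and so converges almost surely. Fix such a path, and choose $n_0$ so that the tail from $n_0$ is less than $\eta$.

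Suppose that $\sum_{k=n_0}^n\alpha_k\ge\eta$ and $\alpha_nW_n>2\eta$. Since $W_k\ge W_{k+1}-1$ and $\{\alpha_k\}$ is nonincreasing, we have $\alpha_kW_k>\eta$ whenever
$$\max\{n_0,\ n-\eta/\alpha_n\}\le k\le n.$$
The sum of $\alpha_k$ over these indices is at least $\eta$, contrary to the choice of $n_0$. Hence $\alpha_nW_n\le2\eta$ for all large $n$, which proves (3.4). ∎

**Lemma 3.8.** *Assume the bounded case, or assume (H2) and (C3). For each $\eta>0$ there is a window sequence $\{b_n\}$ with $\mathbb Eb_1\le\eta$ such that*
$$\|x_n-p\|^2\le\mathcal M_n(b_k)+o(1)\quad\text{almost surely}.$$
*In the bounded case, both $b_1$ and $\sup_n\|x_n-p\|$ are bounded by constants.*

*Proof.* Put $X_n=\|x_n-p\|$, $q=h(p)-p$ and $e_n=h_n(p)-h(p)$.

*Boundedness.* Lemma 3.5 and $\|w_n-x_n\|\le\epsilon_n$ give
$$X_{n+1}\le(1-\sigma_n)X_n+\alpha_n(\|q\|+\|e_n\|)+\epsilon_n.$$
In the bounded case, induction gives a constant $M$ with $X_n\le M$ for all $n$. Otherwise, Lemmas 2.5(1) and 3.7 give, almost surely,
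$$X_n\le M:=1+\frac{\|q\|+\mathbb E\|e_1\|}{1-\mu}\quad\text{for all large }n.$$
In both cases, almost surely, $\mathcal M_n(\|e_k\|)$ is bounded and $\alpha_n\|e_n\|\to0$. In the second case the latter holds because Birkhoff's theorem gives $\|e_n\|=o(n)$.

*Slow movement in the mean.* Write
$$x_{n+1}-p=\big[\alpha_n(h_n(x_n)-h_n(p))+\xi_n(x_n-p)+\gamma_n(y_n-p)\big]+\alpha_n(q+e_n).$$
Apply $\|x+y\|^2\le\|x\|^2+2\langle y,x+y\rangle$, and bound the bracket by convexity and Lemma 3.5. This gives
$$X_{n+1}^2\le(1-\sigma_n)X_n^2-\tfrac{a^3}{2}R_n^2+2\alpha_n\langle q+e_n,x_{n+1}-p\rangle+o(\alpha_n).$$
By Lemma 2.5(1),
$$X_n^2+\tfrac{a^3}{2}\mathcal M_n(R_k^2/\sigma_k)\le\frac{2}{1-\mu}\mathcal M_n\big(\langle q+e_k,x_{k+1}-p\rangle\big)+o(1).\tag{3.7}$$
The right side is bounded. Lemma 2.5(2) and the Cauchy–Schwarz inequality therefore give $\mathcal M_n(R_{k+l})\to0$ for every $l\ge0$.

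By Lemma 3.5, $\|x_{n+1}-x_n\|\le3R_n+o(1)$ and $\rho_{\omega_n}(x_n)\le9a^{-2}R_n+4\epsilon_n$. Using the Lipschitz bound for the residuals, we conclude that for every $l\ge0$,
$$\mathcal M_n(\|x_{k+l}-x_k\|)\to0,\qquad\mathcal M_n\big(\rho_{\omega_{k+l}}(x_k)\big)\to0.\tag{3.8}$$

*The term containing $q$.* Fix $\eta>0$. Since $p=\Pi_\Gamma h(p)$, the deterministic set
$$K=\{x:\|x-p\|\le M,\ \langle q,x-p\rangle\ge\eta\}$$
is disjoint from $\Gamma$. Take $\ell$ and $\zeta$ from Lemma 3.6, and put $b'_k=\mathbf 1\{\Delta_{k,\ell}<\zeta\}$, so that $\mathbb Eb'_1\le\eta$. For all large $k$,
$$\langle q,x_k-p\rangle\le\eta+M\|q\|\Big(b'_k+\zeta^{-1}\sum_{l=0}^{\ell-1}\rho_{\omega_{k+l}}(x_k)\Big).$$
Indeed, if the left side exceeds $\eta$, then $x_k\in K$ and the expression in parentheses is at least one. By (3.8),
$$\mathcal M_n(\langle q,x_{k+1}-p\rangle)\le\mathcal M_n(\eta+M\|q\|b'_k)+o(1).\tag{3.9}$$

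*The term containing $e_k$.* We claim that there is a window sequence $\{b''_k\}$ with $\mathbb Eb''_1\le2\eta$ and
$$\mathcal M_n(\langle e_k,x_{k+1}-p\rangle)\le M\,\mathcal M_n(b''_k)+o(1).\tag{3.10}$$
Under (H1), $e_k\to0$, and we take $b''_k=0$.

Under (H2), $e_k$ is an integrable function of $\omega_k$ with mean zero. By truncating and centring, write $e_k=e'_k+e''_k$, where both terms are functions of $\omega_k$, $e'_k$ is bounded with mean zero, and $\mathbb E\|e''_k\|\le\eta$. The mean ergodic theorem gives $\ell'$ such that
$$\bar e_k=\frac1{\ell'}\sum_{l=0}^{\ell'-1}e'_{k+l}\quad\text{satisfies}\quad\mathbb E\|\bar e_k\|\le\eta.$$
For each fixed $l$, Lemma 2.5(3) and then (3.8) give
$$\begin{aligned}
\mathcal M_n(\langle e'_k,x_{k+1}-p\rangle)&=\mathcal M_n(\langle e'_{k+l},x_{k+l+1}-p\rangle)+o(1)\\
&=\mathcal M_n(\langle e'_{k+l},x_k-p\rangle)+o(1).
\end{aligned}$$
Averaging over $0\le l<\ell'$ proves (3.10) with $b''_k=\|\bar e_k\|+\|e''_k\|$.

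Now (3.7), (3.9) and (3.10) give the required inequality with
$$b_k=\frac{2}{1-\mu}\big(\eta+M\|q\|b'_k+Mb''_k\big).$$
This window sequence is bounded in the bounded case. Its expectation is at most $\eta$ times a constant independent of $\eta$, so rescaling $\eta$ completes the proof. ∎

*Proof of Theorem 3.3.* Fix $\eta>0$ and take $\{b_n\}$ from Lemma 3.8.

(a) The variables $(\|x_n-p\|^2-\mathcal M_n(b_k))_+$ are uniformly bounded and tend to zero almost surely. By stationarity, $\mathbb E\mathcal M_n(b_k)\le\eta$. Dominated convergence gives $\limsup\mathbb E\|x_n-p\|^2\le\eta$.

(b) Lemma 3.7 gives $\limsup\|x_n-p\|^2\le\eta$ almost surely.

In both parts, let $\eta$ tend to zero along a sequence. ∎

*Proof of Theorem 3.4.* Take $J=\{0,1\}$, $C_j=D_j=\mathbb R$, $F_j=G_j=0$, $A_j=I$, $S_0x=\{x\}$ and $S_1x=\{0\}$. Each sampling below has $\mathbb P(\omega_1=1)>0$. Hence $\Gamma=\{0\}$, and the value $1$ almost surely occurs infinitely often.

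Suppose that $x_n\to x$ on such a path. When $\omega_n=1$,
$$x_{n+1}-x_n=-\gamma_n\delta_{n,1}x_n+o(1),$$
so $x=0$ by (B2). When $\omega_n=0$, we have $y_n=w_n$, and hence for large $n$
$$x_{n+1}-x_n\ge\alpha_n(1-x_n)-\epsilon_n\ge\alpha_n/2.$$
Let $Z_n$ be the length of the run of zeros ending at time $n$. Then $n-Z_n\to\infty$, and for large $n$
$$\alpha_nZ_n/2\le x_{n+1}-x_{n+1-Z_n}\to0.$$
It therefore suffices to construct samplings with $\limsup\alpha_nZ_n>0$ almost surely.

(1) Use fair coin tosses. Put $L=\lfloor\frac12\log_2N\rfloor$. The probability that $(N/2,N]$ contains no run of $L$ zeros is at most $(1-N^{-1/2})^{\lfloor N/(2L)\rfloor}$, which is summable in $N$. Almost surely, therefore, for every large $N$ there is $n\in(N/2,N]$ with $\alpha_nZ_n\ge\alpha_NL$. Since $\limsup\alpha_N\log N>0$, the claim follows.

For (2) and (3), let $\{\Lambda_n\}_{n\in\mathbb Z}$ be independent copies of a nonnegative integer variable $\Lambda$ with $\mathbb E\Lambda<1$. Put $\omega_k=0$ if $n-\Lambda_n<k\le n$ for some $n$, and $\omega_k=1$ otherwise. This process is stationary, and $\mathbb P(\omega_k=0)\le\mathbb E\Lambda<1$.

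The sequence $(\omega_k)_{k\ge L}$ depends only on $(\Lambda_n)_{n\ge L}$. The sequence $(\omega_k)_{k\le0}$ agrees with a function of $(\Lambda_n)_{n<L}$ unless $\Lambda_n>n$ for some $n\ge L$. Hence
$$\operatorname{mix}(L)\le2\sum_{n\ge L}\mathbb P(\Lambda>n)\to0.\tag{3.11}$$
In particular, the process is ergodic. Since $Z_n\ge\Lambda_n$, the second Borel–Cantelli lemma gives $\limsup\alpha_nZ_n\ge1$ almost surely, provided that
$$\sum_n\mathbb P(\Lambda\ge1/\alpha_n)=\infty.\tag{3.12}$$

(2) Take $\mathbb P(\Lambda\ge L)=cL^{-1-\chi}$ for integers $L\ge1$, with $c>0$ small. Then (3.12) holds, and (3.11) gives the required mixing rate.

(3) Choose integers $N_i$, $i\ge1$, such that $N_i\alpha_{N_i}\ge2^i$ and the numbers $L_i=\lceil1/\alpha_{N_i}\rceil$ are distinct. Let $\mathbb P(\Lambda=L_i)=2^{-i-1}/L_i$, and put the remaining mass at zero. Then $\mathbb E\Lambda=1/2$. Since $L_i\ge1/\alpha_n$ for all $n\le N_i$, the series in (3.12) is at least
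$$\sum_i\frac{2^{-i-1}N_i}{L_i}\ge\sum_i2^{-i-2}N_i\alpha_{N_i}=\infty.\qquad∎$$

For finite systems, Theorem 3.3(a) yields a deterministic statement with no monotonicity assumption on the weights.

**Corollary 3.9.** *Let $J$ be finite, let the constraints satisfy the standing assumptions, and let $\Gamma=\bigcap_{j\in J}\Gamma_j\neq\emptyset$. Let $\{\omega_n\}$ be a deterministic periodic sequence in which every index occurs. Under (B1)–(B4) with (H1), Algorithm 3.1 converges strongly to $\hat x$.*

*Proof.* Choose the starting phase uniformly at random. The resulting process is stationary and ergodic. It has finitely many paths, each of positive probability, so mean square convergence implies convergence on each path. ∎

**Remark 3.10.** The choice $J=\{1,\dots,m\}$ and $\omega_n\equiv(1,\dots,m)$ recovers [1, Theorem 3.4] for the constraints (1.2), since the lower limit conditions of [1] imply (B2) after finitely many steps. The upper semicontinuity hypothesis on the second family of bifunctions is not needed. Two points in the statement of [1] require correction.

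First, the bound $\epsilon_n\ge d>0$ printed there is incompatible with $\epsilon_n=o(\alpha_n)$ and must be omitted.

Second, the solution set printed there requires $A_ix\in GMEP(G_l)$ for all pairs $(i,l)$, whereas Algorithm 1.1 tests only $l=i$. Corollary 3.9 also solves the all-pairs problem, with the same number of evaluations per step. Take $J=\{1,\dots,m\}^2$, attach $(F_i,S_i,A_i,G_l)$ to the index $(i,l)$, and put $j_{n,i}=(i,i+n)$, with the second entry read modulo $m$.

**Remark 3.11.** The first moment condition in (H2) cannot be dropped. Take trivial constraints, $\theta_n=0$, $\alpha_n=1/(n+1)$ and independent constant mappings $h_{\omega_n}\equiv Y_n\in\mathbb R$. Then $x_{n+1}=(x_1+Y_1+\dots+Y_n)/(n+1)$, which almost surely has no finite limit if $\mathbb E|Y_1|=\infty$.

## 4. Application and example

**4.1 Stochastic Split Convex Minimization Problem.** Let $H_1$ be separable. Let $\phi_j$ on $H_1$ and $\varphi_j$ on $H_2$ be proper, convex and lower semicontinuous. Let $\Theta_j:H_1\to\mathbb R$ be $c$-strongly convex with $L$-Lipschitz gradient, where $0<c\le L$ do not depend on $j$. Consider
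$$\min_x\int_J\Theta_j(x)\,d\nu(j)\quad\text{subject to}\quad x\in\operatorname{argmin}\phi_j,\ \ A_jx\in\operatorname{argmin}\varphi_j\quad\text{for }\nu\text{-a.e. }j.\tag{4.1}$$
The constraints have the form (1.2), with $F_j(x,y)=\phi_j(y)-\phi_j(x)$, $G_j(x,y)=\varphi_j(y)-\varphi_j(x)$ and $S_jx=\{x\}$. Assume that (4.1) is feasible, that $\Theta_j(x)$, $\nabla\Theta_j(x)$ and $\rho_j(x)$ are measurable in $j$, and that $|\Theta_j(0)|+\|\nabla\Theta_j(0)\|$ is integrable.

The mappings $h_j=I-L^{-1}\nabla\Theta_j$ are $(1-c/L)$-contractions, and $\hat x=\Pi_\Gamma h(\hat x)$ is the optimality condition of (4.1). Take $m=1$, $\theta_n=\xi_n=0$, $\beta_{n,1}=r_{n,1}=s_{n,1}=\tau_n=1$, $\delta_{n,1}=1/2$ and $\alpha_n=1/(n+1)$. With $j=\omega_n$, Algorithm 3.1 becomes
$$x_{n+1}=\frac{x_n-L^{-1}\nabla\Theta_j(x_n)}{n+1}+\frac{n}{n+1}\operatorname{prox}_{\phi_j}\!\big(x_n-\lambda_{n,1}A_j^*(I-\operatorname{prox}_{\varphi_j})A_jx_n\big).\tag{4.2}$$
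By Theorem 3.3(b), these iterates converge strongly, almost surely, to the solution of (4.1), for every stationary ergodic sampling with marginal $\nu$. No constraint qualification is required.

**4.2 Example.** Let $H_1=L^2(0,1)$, $H_2=\mathbb R$, and $J=(0,1/2)$ with the uniform distribution. Put
$$A_tx=\frac1t\int_0^tx(s)\,ds,\qquad\Theta_t(x)=\tfrac12\|x\|^2.$$
Let $\phi_t$ and $\varphi_t$ be the indicator functions, in the sense of convex analysis, of $\{x\ge0\}$ and $\{1\}$. Then $\Gamma$ consists of the nonnegative functions equal to $1$ on $(0,1/2)$, and $\hat x=\mathbf 1_{(0,1/2)}$.

Let $t_n$ be half the fractional part of $U+n\sqrt2$, with $U$ uniform on $(0,1)$. Iteration (4.2) reads
$$x_{n+1}=\frac{n}{n+1}\Big(x_n+(1-A_{t_n}x_n)\mathbf 1_{(0,t_n)}\Big)_+ .$$
It converges to $\hat x$ in $L^2(0,1)$ for almost every $U$.

Here the sampling is not mixing, and no constraint is visited twice. The norms $\|A_t\|=t^{-1/2}$ are not square integrable. There is also no error bound: the nonnegative functions $x^N(s)=1+\sin(2\pi Ns)$ satisfy
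$$|A_tx^N-1|\le\min\{1,(\pi Nt)^{-1}\},\qquad d(x^N,\Gamma)=\tfrac12 .$$
Their mean square residuals therefore tend to zero while their distance from $\Gamma$ stays fixed.

## References

[1] T.O. Alakoya, A. Taiwo, O.T. Mewomo, *On system of split generalised mixed equilibrium and fixed point problems for multivalued mappings with no prior knowledge of operator norm*, Fixed Point Theory, **23**(2022), no. 1, 45-74.

[2] A. Bellow, R. Jones, J. Rosenblatt, *Convergence for moving averages*, Ergodic Theory Dynam. Systems, **10**(1990), 43-62.

[3] M. Benaïm, *Dynamics of stochastic approximation algorithms*, Séminaire de Probabilités XXXIII, Lecture Notes in Math., **1709**, Springer, 1999, 1-68.

[4] E. Blum, W. Oettli, *From optimization and variational inequalities to equilibrium problems*, Math. Student, **63**(1994), 123-145.

[5] D. Butnariu, S.D. Flåm, *Strong convergence of expected-projection methods in Hilbert spaces*, Numer. Funct. Anal. Optim., **16**(1995), 601-636.

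[6] P.L. Combettes, S.A. Hirstoaga, *Equilibrium programming in Hilbert spaces*, J. Nonlinear Convex Anal., **6**(2005), 117-136.

[7] P.L. Combettes, J.I. Madariaga, *A geometric framework for stochastic iterations*, preprint, 2025.

[8] E.C. Godwin, O.T. Mewomo, T.O. Alakoya, *On split generalized equilibrium problem with multiple output sets and common fixed points problem*, Demonstr. Math., (2023), DOI:10.1515/dema-2022-0251.

[9] N. Hermer, D.R. Luke, A. Sturm, *Random function iterations for consistent stochastic feasibility*, Numer. Funct. Anal. Optim., **40**(2019), 386-420.

[10] H. Iiduka, *Stochastic fixed point optimization algorithm for classifier ensemble*, IEEE Trans. Cybern., **50**(2020), 4370-4380.

[11] W. Hoeffding, *Probability inequalities for sums of bounded random variables*, J. Amer. Statist. Assoc., **58**(1963), 13-30.

[12] G. López, V. Martín-Márquez, F. Wang, H.-K. Xu, *Solving the split feasibility problem without prior knowledge of matrix norms*, Inverse Problems, **28**(2012), 085004.

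[13] R.M. Loynes, *The stability of a queue with non-independent inter-arrival and service times*, Proc. Cambridge Philos. Soc., **58**(1962), 497-520.

[14] A. Moudafi, *Viscosity approximation methods for fixed-points problems*, J. Math. Anal. Appl., **241**(2000), 46-55.

[15] A. Nedić, *Random algorithms for convex minimization problems*, Math. Program., **129**(2011), 225-253.

[16] E. Rio, *Asymptotic Theory of Weakly Dependent Random Processes*, Springer, 2017.

[17] E. Sulaver, *Sharp vanishing-resolvent thresholds for viscosity equilibrium and split fixed-point iterations*, arXiv:2612.09454, 2026.

[18] M. Wang, D.P. Bertsekas, *Incremental constraint projection methods for variational inequalities*, Math. Program., **150**(2015), 321-363.

[19] S. Zhang, *Generalized mixed equilibrium problem in Banach spaces*, Appl. Math. Mech. (English Ed.), **30**(2009), 1105-1112.
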